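# Input Constraints Can Make Certainty-Equivalent MPC of Linear Systems Exponentially Fragile

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model predictive control (MPC) based on an estimated model needs that estimate to be accurate. This paper asks how accurate, for linear systems with polyhedral input constraints, positive definite quadratic costs, and no terminal ingredients. We construct three-state, single-input models with bounded entries and a one-sided input constraint. On these, a static feedback globally tolerates every modeling error of size $d$, whereas an error of size $e^{-\Omega(1/d)}$ defeats certainty-equivalent MPC for every prediction horizon. For global stabilization of single-input models of fixed order and bounded norm, this rate is the worst possible. A polynomial guarantee holds against a stronger benchmark. If some controller attains an $\ell_2$ disturbance gain of order $\gamma$ on a sublevel set of the nominal value function, then on the half-level set, MPC with any horizon of order at least $\gamma\log(2\gamma)$ tolerates errors of order $\gamma^{-3/2}$, with absolute constants. A two-state example shows that the exponent $3/2$ is optimal.

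## I. Introduction

Model predictive control (MPC) selects each input by optimizing a predicted trajectory. In practice the prediction comes from an identified model that is treated as exact. The designer of such a certainty-equivalent controller must decide how much modeling error is acceptable.

For input-constrained linear systems, Liu, Shi, and De Schutter [1] gave a sufficient condition using relaxed dynamic programming (RDP) [2], [3]. The error they admit decays exponentially in the horizon when $\|\hat A\|_2>1$, and their cost bound has an additive term. Nonlinear systems are treated in [4], [5]. Moldenhauer et al. [6] obtained margins that are uniform in the horizon, under global cost controllability. Without constraints, Riccati perturbation bounds are available [7]–[9].

Less is known about what is necessary. The nonrobustness examples of [10] are nonlinear. The lower bounds of [11] are exponential in the dimension or controllability index, and they apply to all learning algorithms. These works do not say how much robustness is lost by choosing certainty-equivalent MPC over another controller with the same model and actuators. That loss limits any improvement of the condition in [1].

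*Contributions:* We determine the worst-case loss against two benchmarks.

1. Let $\delta^\star$ be the largest error for which all plants remain globally stabilizable. For single-input models of fixed order and bounded norm, the worst-case MPC margin is $\exp(-\Theta(1/\delta^\star))$ as $\delta^\star\to0$ (Theorems 2 and 3). In the extremal example, one static feedback tolerates a constant fraction of $\delta^\star$.
2. Let $\gamma$ be an attainable regional $\ell_2$ gain (Assumption 1). Over all dimensions and polyhedral input sets, the worst-case regional MPC margin is $\Theta(\gamma^{-3/2})$ (Theorems 1 and 4). The accompanying cost bound is purely multiplicative and improves with the horizon.

Both examples hold for every horizon and use strongly asymmetric input bounds. For linear models without discounting, the margin of Theorem 1 is at least that of [6] up to an absolute constant, and it can be polynomially larger (Remark 2).

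Sections II and III introduce the setting. Section IV gives the guarantees and Section V the matching examples. The longer proofs are in the Appendix.

## II. Preliminaries

### A. Notation

The Euclidean norm is $|\cdot|$, the Frobenius norm is $\|\cdot\|_{\mathrm F}$, and $e_i$ is the $i$-th unit vector. Bold letters denote sequences, and $\|\cdot\|$ is their $\ell_2$ norm. State–input pairs are written $z=(x,u)$. True signals are written $z(t)$ and predicted signals $z_k$.

### B. System Description & Definitions

The plant is
$$x(t+1)=Ax(t)+Bu(t),\qquad u(t)\in\mathcal U=\{u\in\mathbb R^m: F_uu\le\mathbf 1\},$$
with $x(t)\in\mathbb R^n$. The set $\mathcal U$ is convex, has the origin in its interior, and may be unbounded. We use coordinates in which the positive definite weights are $Q=I$ and $R=I$, so the stage cost is $|z|^2$.

The controller knows a model $(\hat A,\hat B)$, and the plant belongs to
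$$\mathcal P(\delta)=\{(A,B):\|[A-\hat A,\ B-\hat B]\|_{\mathrm F}\le\delta\}.$$
This covers the uncertainty sets of [1] with $\delta^2=\delta_A^2+\delta_B^2$. The one-step prediction error at $z$ has norm at most $\delta|z|$.

**Definition 1 (Plan).** A *plan from $x$ with disturbance $\mathbf w$* is a finite or infinite sequence $z_k=(x_k,u_k)$ such that
$$x_0=x+w_0,\qquad x_{k+1}=\hat Ax_k+\hat Bu_k+w_{k+1},\qquad u_k\in\mathcal U.$$

Convex combinations of plans are plans. Multiplying each $z_k$ by its own factor in $[0,1]$ also gives a plan, with a different disturbance.

## III. Problem Formulation

At the state $x$, the MPC controller with horizon $N\ge1$ solves
$$\hat V_N(x)=\min\Big\{\sum_{k=0}^N|z_k|^2:\ \mathbf z\text{ is a plan from }x\text{ with }\mathbf w=0\Big\}$$
and applies the first input $\hat\mu_N(x)$. The resulting infinite-horizon cost on the plant is $J_\infty^{[\hat\mu_N]}(x)$. The optimal infinite-horizon costs of the plant and the model are $V_\infty$ and $\hat V_\infty$. We write
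$$v_N=\hat V_N^{1/2},\qquad v=v_\infty=\hat V_\infty^{1/2},\qquad \mathcal S_M=\{x:\hat V_\infty(x)\le M\}.$$
The functions $v_N$ and $v$ are convex, and $|x|\le v_N(x)\le v(x)$. When $v(x)$ is finite it is attained, being the least norm in a closed convex subset of $\ell_2$.

**Definition 2 (Radii).** The *oracle radius* $\delta^\star$ is the supremum of all $\delta$ such that $V_\infty$ is finite on $\mathbb R^n$ for every plant in $\mathcal P(\delta)$. The *MPC radius* $\delta_{\mathrm{MPC}}$ is the supremum of all $\delta$ such that, for some $N$, the law $\hat\mu_N$ globally asymptotically stabilizes every plant in $\mathcal P(\delta)$.

The second benchmark is regional and involves only the model.

**Assumption 1 (Gain $\gamma$ on $\mathcal S_M$).** For given $M,\gamma>0$, there is a $\varrho>0$ such that every $x\in\mathcal S_M$ and every $\mathbf w$ with $\|\mathbf w\|\le\varrho$ admit an infinite plan with $\|\mathbf z\|\le\gamma\varrho$.

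Taking $x=0$ and $|w_0|=\varrho$ shows that $\gamma\ge1$. Our objective is to find the worst-case error tolerance of MPC (i) in terms of $\gamma$ and (ii) in terms of $\delta^\star$.

**Remark 1 (Meaning of the gain).** Suppose that some admissible controller, even a noncausal one, achieves $\|\mathbf z\|\le c+\gamma_0\|\mathbf w\|$ for all $x\in\mathcal S_M$ and $\|\mathbf w\|\le c/\gamma_0$. Then Assumption 1 holds with $\gamma=2\gamma_0$. Thus $1/\gamma$ is the order of the error that a small-gain argument certifies for that controller.

## IV. Theoretical Analysis

We first bound the nominal value function by the cost of inexact plans. We then study the closed loop over blocks of about $\gamma$ steps. Assumption 1 and $(A,B)\in\mathcal P(\delta)$ are in force in Sections IV-A and IV-B.

### A. Evaluation of the Value Function

**Lemma 1.** Let $\mathbf z$ be a plan from $x$ with disturbance $\mathbf w$ and horizon $N\le\infty$.

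(a) If $x\in\mathcal S_M$, then $v_N(x)\le\|\mathbf z\|+\gamma\|\mathbf w\|$.

(b) If $N=\infty$, then $\bar v(x):=\min\{v(x),\sqrt M\}\le\|\mathbf z\|+\gamma\|\mathbf w\|$ for every $x$. Moreover, $\bar v$ is $\gamma$-Lipschitz.

**Proposition 1.** For every admissible plant trajectory from $x\in\mathcal S_M$ and every integer $T\ge1$,
$$v(x)\le\Big(1+\gamma\delta+\frac\gamma T\Big)\Big(\sum_{t<T}|z(t)|^2\Big)^{1/2}.\tag{1}$$
In particular, $\hat V_N(x)\le\hat V_\infty(x)\le(1+\gamma\delta)^2V_\infty(x)$.

The last inequality is a counterpart of [1, Prop. 1] with no additive term and no dependence on $N$. Inequality (1) also says that, for small $\gamma\delta$, every controller pays most of $\hat V_\infty(x)$ within $O(\gamma)$ steps. The proofs, in Appendix A, use the familiar device of slowly varying cutoff functions.

### B. Closed-loop Stability and Performance Analysis

Define
$$\epsilon_N=\gamma^{3/2}\Big(\frac{\gamma}{1+\gamma}\Big)^{(N-1)/2},\qquad \eta_N=17\gamma\epsilon_N,\qquad \xi=5\gamma^{3/2}\delta.$$

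**Proposition 2.** Let $(1+\epsilon_N+\gamma\delta)v(x)<\sqrt M$, $z=(x,\hat\mu_N(x))$, and $x^+=Ax+B\hat\mu_N(x)$. Then
$$v(x^+)\le\sqrt{v(x)^2-|z|^2}+\epsilon_Nv(x)+\gamma\delta|z|.\tag{2}$$

The proof is in Appendix A. The ratio $v(x)/|z|$ can be of order $\gamma$, so a one-step RDP inequality derived from (2) would need $\delta=O(\gamma^{-2})$. We instead let $v$ increase temporarily.

**Theorem 1.** Let Assumption 1 hold, let $\omega:=\xi+\eta_N\le1/8$, and put $T=\lceil16\gamma\rceil$. For every plant in $\mathcal P(\delta)$ and every $x(0)=x\in\mathcal S_{M/2}$, the MPC closed loop satisfies
$$|x(t)|\le\tfrac87\gamma\,2^{-\lfloor t/T\rfloor/2}|x|,\qquad J_\infty^{[\hat\mu_N]}(x)\le(1+6\omega)V_\infty(x).$$
The condition $\omega\le1/8$ holds whenever
$$\delta\le\frac{\gamma^{-3/2}}{80},\qquad N\ge1+2(1+\gamma)\ln(272\gamma^{5/2}).\tag{3}$$

*Proof.* Put $\Phi_t^2=\sum_{s<t}|z(s)|^2+v(x(t))^2$ and $\Phi^*=v(x)/(1-\omega)$. We show by induction that $\Phi_t\le\Phi^*$ for $t\le T$.

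Suppose this holds up to some $t<T$. Since $\frac98\cdot\frac87<\sqrt2$, Proposition 2 applies at all $s\le t$. With the triangle inequality in $\mathbb R^2$, it gives
$$\Phi_{s+1}\le\Phi_s+\epsilon_N\Phi^*+\gamma\delta|z(s)|.$$
Also $\sum_{s\le t}|z(s)|^2\le\Phi_t^2$, because $|z(t)|\le v(x(t))$. Summing, and using Cauchy–Schwarz and $T\le17\gamma$, we obtain
$$\Phi_{t+1}\le v(x)+(T\epsilon_N+\gamma\delta\sqrt T)\Phi^*\le v(x)+\omega\Phi^*=\Phi^*.$$

Next, $\gamma\delta\le\omega/5\le1/40$. Subtracting the cost that (1) forces from $\Phi_T^2$ gives
$$v(x(T))^2\le\Big[\big(\tfrac87\big)^2-\big(1+\tfrac1{40}+\tfrac1{16}\big)^{-2}\Big]v(x)^2\le\tfrac12v(x)^2.$$
The argument therefore repeats on every block of length $T$. As $v(x)\le\gamma|x|$ by Lemma 1(b), the state bound follows.

Since $(1-\omega)^{-2}\le1+\frac52\omega$, block $i$ costs at most
$$(1+\tfrac52\omega)\,v(x(iT))^2-v(x((i+1)T))^2.$$
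Summing gives $J_\infty^{[\hat\mu_N]}(x)\le(1+5\omega)v(x)^2$. Proposition 1 and $(1+5\omega)(1+\omega/5)^2\le1+6\omega$ give the cost bound. Finally, (3) implies $\xi,\eta_N\le1/16$. ∎

### C. Comparison with the Oracle Radius

Global cost controllability is a special case of Assumption 1.

**Lemma 2.** If $\hat V_\infty(x)\le\Lambda|x|^2$ on $\mathbb R^n$, then Assumption 1 holds for every $M$ with $\gamma=3\Lambda$. Hence $\delta_{\mathrm{MPC}}\ge(3\Lambda)^{-3/2}/80$.

**Theorem 2.** Let $m=1$, $\alpha\ge1$, $\|[\hat A,\hat B]\|_{\mathrm F}\le\alpha$, and $0<d<\min\{1,\delta^\star\}$. There is a constant $C$, depending only on $n$ and $\alpha$, such that
$$\delta_{\mathrm{MPC}}\ge e^{-C/d}.$$
If $\mathcal U$ is bounded or $\mathcal U=\mathbb R$, then $\delta_{\mathrm{MPC}}\ge d^C/C$.

The proofs are in Appendix B. The essential case is a half-line $\mathcal U$. There every unstable mode rotates by an angle $\Omega(d)$ per step, so a one-sided input can act on it in either direction after $O(1/d)$ steps.

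## V. Worst-Case Examples

### A. The Exponential Loss Is Attained

Let $K=20^j$ for an integer $j\ge2$, and consider the state $x=(p,q,y)$ with
$$\hat A=\begin{bmatrix}20&20/K&0\\-20/K&20&0\\0&0&1/2\end{bmatrix},\qquad \hat B=\begin{bmatrix}-400\\0\\0\end{bmatrix},\qquad \mathcal U=\{u:-1\le u\le\bar u\},$$
where $20^K\le\bar u\le\infty$.

**Theorem 3.**

(i) For $\bar u=\infty$, one static feedback globally exponentially stabilizes all plants in $\mathcal P(10^{-3}/K)$, with uniform constants. From any given bounded set of initial states, it remains admissible for all sufficiently large finite $\bar u$.

(ii) Let $\delta_0=2^{-K/2}$, $A=\hat A-\delta_0e_2e_3^\top$, and $B=\hat B+\delta_0e_3$. Under $\hat\mu_N$, the origin is unstable if $N\le j+1$. If $N\ge j+2$, the trajectory from $(0,0,20^K\delta_0)$ does not converge to the origin.

Deleting the entry $-20/K$ makes the model unstabilizable. For $\bar u=\infty$ we therefore have
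$$\frac{10^{-3}}K\le\delta^\star\le\frac{20}K,\qquad \delta_{\mathrm{MPC}}\le\sqrt2\cdot2^{-K/2}.$$
This matches Theorem 2 up to the constant in the exponent. For $K=400$, the static feedback tolerates errors of $2.5\cdot10^{-6}$, while no horizon tolerates $10^{-60}$.

The proof is in Appendix C. For long horizons, the mechanism has three steps.

**Step 1):** In the model, $y$ is harmless. MPC ignores it and contracts $(p,q)$ faster than $y$ decays.

**Step 2):** The term $\delta_0y$ eventually pushes $(p,q)$ out of the narrow sector in which it can be contracted. Recovery requires inputs that are larger by a factor exponential in $K$.

**Step 3):** These inputs replenish $y$ through the error in $B$.

The static feedback, which is discontinuous, avoids this cycle by contracting $(p,q)$ more slowly than $y$. Its transients can be exponentially large. This is unavoidable even with an exact model, since Lemma 2 forces $\Lambda=\Omega(2^{K/3})$ here.

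### B. The Exponent 3/2 Is Optimal

Let $L\ge4$, $a=1-1/L$, $M\ge50L^3$, and $26L\sqrt M\le\bar u\le\infty$. Consider
$$\hat A=\begin{bmatrix}2&0\\0&a\end{bmatrix},\qquad \hat B=\begin{bmatrix}-L^{-1/2}&L^{-1/2}\\1&0\end{bmatrix},\qquad \mathcal U=\{u:-1\le u^{(1)},u^{(2)}\le\bar u\}.$$

**Theorem 4.**

(i) Assumption 1 holds with $\gamma=26L$. Moreover, one continuous static feedback is admissible and has cost at most $\gamma^2|x|^2$ for all $x\in\mathcal S_M$ and all plants in $\mathcal P(1/\gamma)$.

(ii) Let $A=\hat A+2L^{-3/2}e_1e_2^\top$ and $B=\hat B$, so that $(A,B)\in\mathcal P(266\gamma^{-3/2})$. For every $N\ge1$, the MPC trajectory from $(0,5L)\in\mathcal S_{M/2}$ is unbounded.

Thus only the constant in the error condition of (3) can be improved. The proof is in Appendix D. Correcting a positive first state loads the slow second state. The robust feedback keeps a negative reserve in the first state, whereas MPC expects no further error and does not build one.

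**Remark 2 (Comparison with [6]).** For $Q=I$, $R=I$, and no discounting, the stability condition of [6, Thm. 1 and Table I] requires $\hat V_\infty\le\Lambda|\cdot|^2$ and a mismatch of order at most $\Lambda^{-3/2}$. Lemma 2 always attains this order.

In the present example with $\bar u=\infty$, stabilizing $(s,0)$ for large $s$ needs some input $u^{(1)}\ge\sqrt Ls-1$, whose effect on the second state decays at rate $a$. Hence $\Lambda\ge L^2/2$. The condition of [6] then admits at most $O(L^{-3})$, while Theorem 1 gives the true order $L^{-3/2}$.

## VI. Conclusions

For input-constrained linear systems with regional gain $\gamma$, the stability condition of [1] can be replaced by the horizon-uniform threshold $\gamma^{-3/2}/80$, and the exponent cannot be reduced. Relative to the oracle radius, no polynomial guarantee exists for any horizon. For single-input models of fixed order and bounded norm, the worst case is $\exp(-\Theta(1/\delta^\star))$. We have not determined the corresponding rate for several inputs, or the sharp regional rates for symmetric input sets.

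## Appendix

### A. Value Function Estimates

*Proof of Lemma 1.* (a) We may assume $0<\|\mathbf w\|<\infty$. Assumption 1 gives a plan $\mathbf z'$ from $x$ with disturbance $-\varrho\mathbf w/\|\mathbf w\|$ and norm at most $\gamma\varrho$. Truncate it at $N$. The plan
$$\frac{\varrho\,\mathbf z+\|\mathbf w\|\,\mathbf z'}{\varrho+\|\mathbf w\|}$$
is undisturbed and has norm at most $\|\mathbf z\|+\gamma\|\mathbf w\|$.

(b) We may assume $c:=\|\mathbf z\|+\gamma\|\mathbf w\|<\sqrt M$. If $s\in[0,1]$ and $sx\in\mathcal S_M$, then (a) applied to $s\mathbf z$ gives $v(sx)\le c$. Assumption 1 gives $v\le\gamma\varrho$ on the ball of radius $\varrho$ around $sx$. By convexity,
$$v(sx+e)\le c+\gamma|e|\qquad\text{for }|e|\le\varrho.$$
Hence $s$ can be increased by a fixed positive amount without leaving $\mathcal S_M$. Starting from $s=0$ we reach $s=1$, so $v(x)\le c$.

An optimal plan from $x'$ is a plan from $x$ with $w_0=x'-x$. This gives the Lipschitz property. ∎

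*Proof of Proposition 1.* Put $w(0)=0$ and $w(k)=x(k)-\hat Ax(k-1)-\hat Bu(k-1)$ for $k\ge1$. Let $\theta_k=\max\{0,1-(k+1)/T\}$ for $k\ge-1$. The sequence $\theta_kz(k)$ is a plan from $x$. Its disturbance is $\theta_{k-1}w(k)-x(k)/T$ for $k<T$ and zero afterwards. Since $|w(k)|\le\delta|z(k-1)|$, Lemma 1(a) gives (1). For the last claim, let $T\to\infty$ and minimize over trajectories. ∎

*Proof of Proposition 2.* Let $z_0,\dots,z_N$ be the MPC plan, and put
$$E_k=\sum_{i=k}^N|z_i|^2,\qquad F_k=\sum_{i=k}^NE_i,\qquad\text{so that}\quad F_{k+1}=\sum_{i>k}(i-k)|z_i|^2.$$

Suppose first that all $x_k$ lie in $\mathcal S_M$. Fix $k<N$ and multiply $z_i$, $i\ge k$, by $1-s(i-k)$ for small $s>0$. This gives a plan from $x_k$ with disturbances $-sx_i$, $i>k$. The original tail is optimal, so Lemma 1(a) yields
$$\sqrt{E_k}\le\sqrt{E_k-2sF_{k+1}+O(s^2)}+\gamma s\sqrt{E_k}.$$
Letting $s\downarrow0$ gives $F_{k+1}\le\gamma E_k=\gamma(F_k-F_{k+1})$. Therefore
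$$|x_N|^2\le F_N\le\gamma\Big(\frac\gamma{1+\gamma}\Big)^{N-1}E_0,$$
which implies $\gamma|x_N|\le\epsilon_Nv(x)$. The sequence $(z_k,\dots,z_{N-1},0,0,\dots)$ is a plan from $x_k$ with the single disturbance $-x_N$. By Lemma 1(b),
$$\bar v(x_k)\le\sqrt{E_k}+\epsilon_Nv(x)\le(1+\epsilon_N)v(x).\tag{4}$$

To remove the supposition, let $\psi(s)$ be the largest value of $\bar v$ along the MPC plan from $sx$, for $s\in[0,1]$. The minimizer of a strongly convex quadratic program depends continuously on its linear term, so $\psi$ is continuous, and $\psi(0)=0$. Whenever $\psi(s)<\sqrt M$, inequality (4) at $sx$ gives $\psi(s)\le(1+\epsilon_N)v(x)<\sqrt M$. By the intermediate value theorem, $\psi(1)<\sqrt M$.

Finally, $\bar v(x^+)\le\bar v(x_1)+\gamma\delta|z|$ and $E_1\le v(x)^2-|z|^2$. So (4) bounds $\bar v(x^+)$ by the right side of (2). That side is less than $\sqrt M$, and thus $\bar v(x^+)=v(x^+)$. ∎

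### B. More on Theorem 2

*Proof of Lemma 2.* Convexity gives
$$v(x+e)\le(1-s)v(x)+s\,v(x+e/s)\le v(x)+\sqrt\Lambda\,|sx+e|.$$
Letting $s\downarrow0$ shows that $v$ is $\sqrt\Lambda$-Lipschitz. Under the optimal infinite-horizon feedback of the model and a disturbance $\mathbf w$,
$$v(x_{k+1})\le\sqrt{v(x_k)^2-|z_k|^2}+\sqrt\Lambda\,|w_{k+1}|.$$
Squaring and using $v(x_k)\le\sqrt\Lambda|z_k|$ gives
$$|z_k|^2+v(x_{k+1})^2-v(x_k)^2\le2\Lambda|z_k||w_{k+1}|+\Lambda|w_{k+1}|^2.$$
Sum over finite intervals, and use $v(x_0)^2\le\Lambda|x+w_0|^2$ and $\Lambda\ge1$. This yields $\|\mathbf z\|\le(1+\sqrt2)\Lambda(|x|+\|\mathbf w\|)$. Assumption 1 follows with $\varrho=5\sqrt M$, and Theorem 1 applies for every $M$. ∎

*Proof of Theorem 2.* By Lemma 2, it suffices to bound $v(x)/|x|$. The constants $C$ below depend only on $n$ and $\alpha$. Put $\tau=(1+d/(2\alpha))^{-1}$. Then
$$(\hat A/\tau,\hat B)\in\mathcal P(d/2),\qquad d/(3\alpha)\le1-\tau\le d/2.$$

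*Bounded $\mathcal U$.* Global stabilizability with bounded inputs forces $\hat A/\tau$ to have spectral radius at most one. By Cramer's rule, $(I-s\hat A)^{-1}$ is bounded by $Cd^{-n}$ for $|s|\le1$. With $u=0$, Parseval's identity gives $v(x)\le Cd^{-n}|x|$.

*$\mathcal U=\mathbb R$.* The unstabilizable pairs form a closed semialgebraic set. On its complement, the stabilizing Riccati solution is continuous and semialgebraic. Consider its largest norm over pairs of norm at most $2\alpha$ and distance at least $d/2$ from that set. This is a finite, monotone, semialgebraic function of $1/d$. Semialgebraic functions of one variable grow at most polynomially [12, Sec. 2.6], so it is at most $Cd^{-C}$.

Let $(\tilde x_k,\tilde u_k)$ be the LQR trajectory of $(\hat A/\tau,\hat B)$ from $x$. Then $z_k=(\tau^k\tilde x_k,\tau^{k+1}\tilde u_k)$ is an unconstrained model trajectory with
$$|z_k|\le P\tau^k|x|,\qquad P=Cd^{-C}.\tag{5}$$
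This proves the polynomial bound. Note that (5) uses only the stabilizability of the plants in $\mathcal P(d)$.

*Half-line.* After a sign change, $\mathcal U=[-\underline u,\infty)$ with $\underline u>0$. We make the classical eigenvalue criterion for positive controls [13] quantitative.

No plant in $\mathcal P(d)$ has a real eigenvalue $s>1$. Otherwise a left eigenvector $\ell$ with $\ell^\top B\ge0$ would give $\ell^\top x^+\ge s\,\ell^\top x-\underline u\,\ell^\top B$, which diverges from large states. A real rank-one perturbation then shows that the least singular value of $sI-\hat A$ exceeds $d$ for all $s>1$. Hence every eigenvalue of $\hat A$ has distance at least $d$ from $[1,\infty)$.

An eigenvalue $\lambda$ with $|\lambda|\ge\tau$ therefore has $|\arg\lambda|\ge d/(2\alpha)$. So $\operatorname{Re}\lambda^k\le0$ for some positive integer $k=k(\lambda)\le\lceil\pi\alpha/d\rceil$. Taking the product over these eigenvalues, with multiplicity, define
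$$U(s)=\frac1{1-\tau s}\prod_\lambda(1-\lambda^ks^k)(1-\bar\lambda^ks^k)=\sum_{i\ge0}u_i^\circ s^i.$$
Each pair of factors has nonnegative coefficients and constant term one. Thus $u_i^\circ\ge\tau^i$.

The state response to $\mathbf u^\circ$ from the origin has generating function
$$X(s)=\frac{s\operatorname{adj}(I-s\hat A)\hat B\,U(s)}{\det(I-s\hat A)}.$$
Let $|s|\le1$. A factor $1-\lambda s$ of the determinant with $|\lambda|\ge\tau$ divides $1-\lambda^ks^k$, and the quotient is bounded by $k\alpha^k$. Every other factor has modulus at least $1-\tau$. Hence $X$ and $U$ are analytic and bounded by $e^{C/d}$ on the closed unit disc. The corresponding trajectory satisfies $\|\mathbf z^\circ\|\le e^{C/d}$.

By (5), the trajectory $\mathbf z+P|x|\mathbf z^\circ$ starts at $x$ and has nonnegative inputs. Therefore $v(x)\le e^{C/d}|x|$. ∎

### C. More on Theorem 3

Put $\sigma=Kq$. The predicted successor is
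$$p_1=20(p+\sigma/K^2)-400u,\qquad \sigma_1=20(\sigma-p).\tag{6}$$
For $\zeta=p+\mathrm iq$, this reads $\zeta_1=\lambda\zeta-400u$. Here $\lambda=20(1-\mathrm i/K)=|\lambda|e^{-\mathrm i\phi}$ and $\phi=\arctan(1/K)$.

**1) The robust feedback.** Let
$$\mathcal G=\{p>0,\ |y|\le p,\ 1.03p\le\sigma\le2.04p\},\qquad \mathcal F=\{\zeta\ne0,\ |y|\le|\zeta|/2\}.$$
Apply $u=0$ outside $\mathcal G$, and on $\mathcal G$ apply
$$u=\frac1{20}\Big(p+\frac\sigma{K^2}-\frac{\sigma-p}{1.04}\Big)\in[0,\,0.06p].$$
Consider any plant in $\mathcal P(10^{-3}/K)$.

*On $\mathcal G$,* we have $|z|\le1.5p$ and $p_1=\sigma_1/1.04\ge0.576p$. The modeling error changes $\sigma_1$ by at most $0.0015p$, and the other two coordinates by at most $0.0015p/K$. Thus
$$p^+\ge0.57p\ge|y^+|,\qquad |\sigma^+/p^+-1.04|\le0.003.$$
So $\mathcal G$ is invariant. After one step in $\mathcal G$, the ratio bound and (6) give $p^+\le0.9p$ at every further step.

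*On $\mathcal F\setminus\mathcal G$,* we have $\zeta^+=\lambda\zeta(1+e)$ with $|e|\le6\cdot10^{-5}/K$. The successor lies in $\mathcal F$, and $\arg\zeta$ decreases by an amount in $[0.99/K,\,1.001/K]$. The sector $1.03p\le\sigma\le2.04p$ has angular width at least $1.009/K$, so it cannot be skipped. Points of $\mathcal F$ in this sector belong to $\mathcal G$. Hence $\mathcal G$ is reached within $7K$ steps.

*Outside $\mathcal F\cup\mathcal G$,* we have $|x|\le\sqrt5|y|$ and $|y^+|\le0.51|y|$.

Every trajectory thus consists of at most two geometrically decaying phases, separated by at most $7K+2$ steps of bounded amplification. Together with $0\le u\le0.06|x|$, this proves (i).

**2) Short horizons.** For the plant in (ii),
$$p^+=p_1,\qquad \sigma^+=\sigma_1-K\delta_0y,\qquad y^+=y/2+\delta_0u.\tag{7}$$
In the model, $y$ is decoupled, so we omit it from the MPC problem.

Let $N\le j+1$, and consider a state with $|p|\le\frac34\sigma$, $|y|\le\sigma$, and $0<\sigma\le1$. Then $5\sigma\le\sigma_1\le35\sigma$. Compare the optimal plan with the admissible plan that sets $p_k=0$ for all $k\ge1$. That plan has
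$$|u_0|\le\sigma_1/100,\qquad q_k=20^{k-1-j}\sigma_1,\qquad u_k=q_k/(20K)\quad(k\ge1).$$
Omitting the fixed initial state, it is a vector $\mathbf z'$ of norm at most $1.01\sigma_1$.

The optimizer $\mathbf z^*$ is the point of least norm in a convex set containing $\mathbf z'$. Hence $\langle\mathbf z^*,\mathbf z'-\mathbf z^*\rangle\ge0$, or equivalently $\|\mathbf z^*-\mathbf z'/2\|\le\|\mathbf z'\|/2$. It follows that $|p_1|\le0.51\sigma_1$ and $|u|\le1.01\sigma_1$.

By (7), $\sigma^+\ge0.99\sigma_1\ge4\sigma$, $|p^+|\le\frac34\sigma^+$, and $|y^+|\le\sigma^+$. Trajectories from arbitrarily small states therefore reach $\sigma>1$, and the origin is unstable.

**3) A property of long horizons.** Let $N\ge j+2$. We claim that
$$\hat\mu_N(x)>0\ \text{ and }\ 0<\sigma_1\le12\bar u\quad\Longrightarrow\quad p_1\ge\tfrac{79}{80}\sigma_1.\tag{8}$$

Let $W_i(p,\sigma)$ be the value function with horizon $i$. Then $W_0\ge\pi_0\sigma^2$ with $\pi_0=K^{-2}$, and inductively
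$$W_i\ge p^2+400\pi_{i-1}(\sigma-p)^2\ge\pi_i\sigma^2,\qquad \pi_i^{-1}=1+(400\pi_{i-1})^{-1}.$$
Since $\pi_i^{-1}\le400/399+400^{j-i}$, we get $W_{N-1}\ge p^2+199(\sigma-p)^2$. For $\sigma>0$ and $p\le\frac{79}{80}\sigma$, this is at least $1.006\sigma^2$.

From $(p,\sigma)=(\sigma_1,\sigma_1)$, the admissible input $(1+K^{-2})\sigma_1/20$ reaches the origin in one step. So $W_{N-1}(\sigma_1,\sigma_1)\le1.003\sigma_1^2$.

If (8) failed, convexity would show that a small increase of $p_1$ lowers $W_{N-1}(p_1,\sigma_1)$. Such an increase comes from reducing the positive input, which also lowers the input cost. This contradicts optimality.

**4) Failure of long horizons.** Suppose that the trajectory from $(0,0,20^K\delta_0)$ converges to the origin. Then $u(t)\to0$. Put
$$U=\max\{20^K,\ \sup_tu(t)\}\le\bar u.$$
Let $t_0-1$ be the last time at which $u>U/2$. If there is none, put $t_0=0$; in that case $U=20^K$.

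By (7), $-2\delta_0\le y(t)\le2\delta_0U$ for all $t$, and $y(t_0)+2\delta_0\ge\delta_0U/2$. Also $y^++2\delta_0\ge(y+2\delta_0)/2$. Hence
$$y(t)\ge4^{-K}\delta_0U/4\qquad\text{on } I=\{t_0,\dots,t_0+2K\}.$$

Since $\zeta$ is bounded and $\zeta^+=\lambda\zeta-400u-\mathrm i\delta_0y$, solving backwards gives
$$q(t)=\sum_{k\ge1}|\lambda|^{-k}\big[400\,u(t+k-1)\sin k\phi+\delta_0\,y(t+k-1)\cos k\phi\big].\tag{9}$$
For $t\ge t_0$, the bounds $|u|\le U/2$ and $|\sin k\phi|\le k/K$ give $\sigma(t)\le11.1U$. By (7), every prediction made at a time $t\ge t_0-1$ then has $\sigma_1\le12U\le12\bar u$.

For $k\le K$, the sine and cosine in (9) are nonnegative, so these brackets are at least $-401$. For $k>K$, the brackets are at least $-201U$. Keeping the $y$-term with $k=1$, and using $\delta_0^2=2^{-K}$ and $U\ge20^K$, we obtain on $I$
$$\sigma(t)\ge q(t)\ge\frac{\delta_0y(t)}{21}-22-11\cdot20^{-K}U\ge\frac{8^{-K}U}{100}\ge1.\tag{10}$$

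Since $q(0)=0$, it follows that $t_0\ge1$, and so $u(t_0-1)>0$. The prediction at that time has $\sigma_1\ge\sigma(t_0)-2K\delta_0^2\ge0.9\sigma(t_0)$. By (8), $p(t_0)\ge\sigma(t_0)/2$.

Now let $t,t+1\in I$ and $p(t)\ge\sigma(t)/2$. Then $0<\sigma(t+1)\le\sigma_1\le20p(t)$. If $u(t)>0$, then (8) applies. Otherwise (6) gives $p_1\ge20p(t)\ge\sigma_1$. In both cases,
$$p(t+1)\ge\tfrac{79}{80}\sigma(t+1).$$
By induction and (6), $\sigma(t+1)\le\sigma(t)/4$ for $t_0<t<t_0+2K$. Therefore $\sigma(t_0+2K)\le48\cdot16^{-K}U$, which contradicts (10). ∎

### D. More on Theorem 4

Write $x=(r/\sqrt L,\,y)$. The model is
$$r^+=2r-u^{(1)}+u^{(2)},\qquad y^+=ay+u^{(1)},$$
with stage cost $r^2/L+y^2+|u|^2$. The zero input gives $\hat V_\infty(0,5L)\le25L^3\le M/2$.

**1) The robust feedback.** Put $\chi=2r+y$ and $g=4r+ay=2\chi-(2-a)y$. Apply
$$u^{(1)}=\max\{g,0\},\qquad u^{(2)}=\tfrac12\max\{-g,0\}.$$
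The undisturbed successor has $\chi=0$. Absorbing the initial state into $w_0$, we get $\chi_k^2\le(4L+1)|w_k|^2$ for all $k$.

Next, $ay+u^{(1)}=\max\{ay,\,2\chi-2y/L\}$. Its square is at most $a^2y^2+8\chi^2$, because $8/L^2\le a^2$. Young's inequality gives
$$y_{k+1}^2\le ay_k^2+(8/a)\chi_k^2+L|w_{k+1}|^2,$$
and summation yields $\|\mathbf y\|^2\le47L^2\|\mathbf w\|^2$.

Moreover, $r^2/L\le(\chi^2+y^2)/8$ and $|u|^2\le g^2\le19\chi^2+2y^2$. Thus $|z|^2\le\frac{25}8y^2+20\chi^2$. Restoring the initial state, we obtain on every initial time interval
$$\|\mathbf z\|\le13L(|x|+\|\mathbf w\|).$$

For $x\in\mathcal S_M$ and $\|\mathbf w\|\le\varrho=\sqrt M$, this is at most $26L\varrho\le\bar u$. The inputs are therefore admissible, and Assumption 1 holds. For a plant in $\mathcal P(1/\gamma)$, substituting $\|\mathbf w\|\le\|\mathbf z\|/(26L)$ gives $\|\mathbf z\|\le\gamma|x|\le\bar u$. This proves (i).

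**2) MPC builds no reserve.** We claim that, for every $N\ge1$, the MPC plan satisfies
$$2r_0+ay_0\ge0\quad\Longrightarrow\quad r_1\ge\min\{-1,2r_0\}.\tag{11}$$

Define costates by $\lambda_{N+1}=\nu_{N+1}=0$ and
$$\lambda_k=r_k/L+2\lambda_{k+1},\qquad \nu_k=y_k+a\nu_{k+1}.$$
By optimality, $u_k^{(1)}$ and $u_k^{(2)}$ are the projections of $\lambda_{k+1}-\nu_{k+1}$ and $-\lambda_{k+1}$ onto $[-1,\bar u]$. These projections preserve signs. For $D_k=\lambda_kr_k+\nu_ky_k$, we thus have
$$D_k-D_{k+1}=r_k^2/L+y_k^2+(\lambda_{k+1}-\nu_{k+1})u_k^{(1)}-\lambda_{k+1}u_k^{(2)}\ge0,$$
so $D_1\ge D_N\ge0$.

Suppose (11) fails. If $r_k\le-1$ and $\lambda_k>0$, then $\lambda_{k+1}>0$, $u_k^{(2)}\le0$, and $r_{k+1}\le2r_k+1\le-1$. Since $r_1<-1$ and $\lambda_{N+1}=0$, we must have $\lambda_1\le0$.

Hence $u_0^{(2)}\ge0$ and $u_0^{(1)}=2r_0-r_1+u_0^{(2)}>0$, which gives $\nu_1<\lambda_1$. Also $r_1+y_1=2r_0+ay_0+u_0^{(2)}\ge0$, so $y_1>0$. Therefore $D_1<\lambda_1(r_1+y_1)\le0$, a contradiction.

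**3) Divergence.** For the plant in (ii), $r^+=r_1+2y/L$ and $y^+=y_1$. Put $h=r+y$ and
$$\mathcal D=\{r\ge-3,\ y\ge-L,\ h\ge5L\}.$$
This set contains the initial state. On $\mathcal D$ we have $2r+ay=ah+(2-a)r>0$, so (11) applies.

If $r\ge-1/2$, then $r^+\ge-1-2=-3$. Otherwise $y\ge5L$ and $r^+\ge-6+10$. In both cases $y^+\ge-aL-1=-L$, and
$$h^+=(1+1/L)h+ar+u^{(2)}\ge(1+1/L)h-4.$$
Thus $\mathcal D$ is invariant, and $h(t)\ge4L+L(1+1/L)^t\to\infty$. ∎
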